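# A monotonicity barrier for conforming and control-volume discretizations of Biot's equations on periodic meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a backward Euler step for the quasi-static Biot equations can be made monotone, so that nonnegative fluid sources give nonnegative pressures. We consider homogeneous isotropic media and symmetric, stable, finite-stencil schemes on periodic meshes in two and three dimensions. A time-step restriction or a local pressure stabilization can achieve monotonicity if and only if the mechanics-induced part of the pressure Schur complement has an exponentially decaying kernel. We prove that this condition fails for every conforming, exactly integrated finite element method that uses one scalar space for all displacement components, except possibly at finitely many Poisson ratios. The degree, the periodic mesh and the pressure space are arbitrary, and exceptional ratios do occur. The condition fails for all Lamé parameters \(\lambda\ge0\), \(\mu>0\) for planar point-symmetric nine-point schemes and for the control-volume scheme of Wei and Zhao on uniform Cartesian grids. For the latter scheme, with Barry–Mercer boundary conditions and fixed material parameters, the critical time step is of order \(1/\log^2(1/h)\), in place of the order \(h^2\) known for one-dimensional finite elements.

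## 1. Introduction

Computed pore pressures in Biot's model often undershoot when the permeability or the time step is small. In one dimension the cause and the remedy are known. Vermeer and Verruijt [16] found that the time step must be at least a multiple of \(h^2\); see also [6] for a related condition. Aguilar et al. [1] and Rodrigo et al. [14] removed this restriction by adding an \(O(h^2)\) diffusion term to the flow equation, which turns the one-dimensional pressure Schur complement into an M-matrix.

Such stabilizations are also used in two and three dimensions, where the evidence for them is numerical [13, 14]. The usual test is the Barry–Mercer problem [3], whose exact pressure obeys a maximum principle. Rodrigo et al. [14, Remark 4 of the arXiv version] point out the absence of a multidimensional monotonicity theory.

Cell-centered multipoint stress schemes [2, 17] appear to need no added term. Wei and Zhao [17, Example 4.3] report a positive pressure for a localized source at low permeability. Their preconditioners are organized around the splitting \(\mathsf S=\mathsf T+\mathsf Q\) of the pressure Schur complement into a sparse flow block and a dense mechanics-induced correction. They estimate the spectrum of \(\mathsf Q\). We show that its decay at long distances decides monotonicity.

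Two difficulties arise. First, \(\mathsf Q\) is dense, and a matrix can have a nonnegative inverse without being an M-matrix, so sign conditions on stencils do not settle the question. Second, a statement about all elements and meshes cannot rest on computing \(\mathsf Q\). Our results, for constant coefficients and periodic meshes, are as follows.

(i) For symmetric stable schemes, some local flow block gives monotonicity if and only if the kernel of \(\mathsf Q\) decays exponentially. In that case a Vermeer–Verruijt condition suffices for graph-Laplacian Darcy blocks. Otherwise some point source gives a negative pressure far out in an open cone, for every time step and every local stabilization (Theorem 3.1).

(ii) Exponential decay fails for every conforming, exactly integrated method with displacement space \(W_h^d\), where \(W_h\) contains the affine functions, for all but finitely many values of \(\lambda/\mu\) (Theorem 4.2). This is the main result. It covers Lagrange, serendipity, bubble-enriched and spline spaces of every degree. In 2D every prescribed ratio is exceptional for some space (Proposition 4.3).

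(iii) There are no exceptional ratios for planar point-symmetric nine-point schemes, or for the scheme of [17] on square and cubic grids (Theorems 4.4 and 4.5).

(iv) For the Barry–Mercer problem, the scheme of [17] on fine grids is not monotone if \(\kappa\Delta t\le c/\log^2(1/h)\), and it is monotone if \(\kappa\Delta t\ge C/\log^2(1/h)\). The constants depend on the material and stabilization parameters (Theorem 5.2).

Monotonicity barriers are known for nine-point control-volume approximations of anisotropic diffusion [12]. The present obstruction comes from the mechanics block, and it persists for isotropic media and two-point fluxes. Its proof rests on a sign count at the points \(\{\pm1\}^d\), in the spirit of the doubling theorem of Nielsen and Ninomiya [11] and the parity criterion of Fu and Kane [7].

Section 2 introduces the model and the class of schemes. Section 3 characterizes monotonicity, and Section 4 proves the barriers. Section 5 treats bounded domains, and Section 6 concludes.

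## 2. Periodic discretizations of the Biot model

### 2.1. The mathematical model

Let \(d\in\{2,3\}\), \(\mu,\alpha,\kappa>0\) and \(\lambda,c_0\ge0\). One backward Euler step from rest, without body force, reads
\[
-\mu\nabla^2\boldsymbol u-(\lambda+\mu)\nabla\operatorname{div}\boldsymbol u+\alpha\nabla p=0,\qquad
c_0p+\alpha\operatorname{div}\boldsymbol u-\kappa\Delta t\,\nabla^2p=q .
\]
On \(\mathbb R^d\) the first equation gives \(\operatorname{div}\boldsymbol u=\alpha p/(\lambda+2\mu)\). Hence
\[
a_0p-\kappa\Delta t\,\nabla^2p=q,\qquad a_0:=c_0+\frac{\alpha^2}{\lambda+2\mu},
\]
and \(q\ge0\) implies \(p\ge0\) for every \(\Delta t\). The same is true on a cube under the Barry–Mercer conditions, where \(p\), the tangential displacement and \(\partial_n(\boldsymbol u\cdot\boldsymbol n)\) vanish on the boundary. These conditions amount to odd reflection of \(p\) across the faces.

### 2.2. Condensed matrices and their symbols

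Consider a mesh of \(\mathbb R^d\) that is invariant under a lattice of translations, which we index by \(\mathbb Z^d\). Lengths are measured in units of \(h\), chosen so that a period cell \(\Omega_0\) has volume one. The time step then enters through \(\tau:=\kappa\Delta t/h^2\). Each period carries finitely many unknowns.

A periodic matrix is identified with its symbol \(\mathsf X(\theta)\), where \(\theta\in\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d\). Its kernel \(\check{\mathsf X}(x)\), \(x\in\mathbb Z^d\), is the sequence of Fourier coefficients. The physical wave vector \(\xi\) is an invertible linear function of \(\theta\).

Put \(z_j=e^{i\theta_j}\). Real finite-stencil matrices have entries in the unique factorization domain
\[
\mathcal R=\mathbb R[z_1^{\pm1},\dots,z_d^{\pm1}] .
\]
Transposition corresponds to \(\mathsf X^*(z)=\mathsf X(z^{-1})^\top\). A real periodic matrix is *local* if its kernel decays exponentially or, equivalently, if its symbol is real analytic on \(\mathbb T^d\).

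As in [17], we collect the mechanics unknowns in \(\mathbf m\) and write the step as
\[
\begin{bmatrix}-\mathsf K&-\mathsf L\\-\mathsf L^*&\mathsf T\end{bmatrix}
\begin{bmatrix}\mathbf m\\ \mathbf p\end{bmatrix}=\begin{bmatrix}0\\ \mathbf q\end{bmatrix},
\qquad
\mathsf Q:=\mathsf L^*\mathsf K^{-1}\mathsf L,\qquad
\mathsf S:=\mathsf T+\mathsf Q. \tag{2.1}
\]

**Assumption 2.1 (Symmetry and stability).** The matrices \(\mathsf K=\mathsf K^*\) and \(\mathsf L\) have entries in \(\mathcal R\), and \(\mathsf K(\theta)\succ0\) for \(\theta\ne0\). The leading Taylor term of \(\det\mathsf K\) at \(0\) has no zero in \(\mathbb R^d\setminus\{0\}\). The symbol \(\mathsf Q\) is bounded.

A *flow block* is any local \(\mathsf T=\mathsf T^*\) such that \(\mathsf S\succeq cI\) for some \(c>0\). It may contain storage, a primal or mixed Darcy term with any time step, and any local pressure stabilization. The scheme is *monotone* if the kernel of \(\mathsf G:=\mathsf S^{-1}\) is nonnegative. For piecewise constant or continuous piecewise linear pressures, this says that nonnegative sources give nonnegative pressures.

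### 2.3. Expansion at zero frequency

Write \(\theta=\rho\omega\) with \(|\omega|=1\). By Assumption 2.1, \(\det\mathsf K\) is a power of \(\rho\) times a nonvanishing analytic function of \((\rho,\omega)\) near \(\rho=0\). Since \(\mathsf Q\) is bounded, both \(\mathsf Q\) and \(\mathsf G\) are analytic in \((\rho,\omega)\) near \(\rho=0\).

Any function \(f\) with this property has an expansion \(f=\sum_{k\ge0}f_k\). The term \(f_k\) is smooth away from \(0\), homogeneous of degree \(k\), and satisfies \(f_k(-\theta)=(-1)^kf_k(\theta)\).

**Lemma 2.2.** *Let such an \(f\) be a quotient \(F/P\) of functions analytic at \(\theta=0\). If every \(f_k\) is a polynomial, then \(f\) is analytic at \(0\). If also \(F,P\in\mathcal R\), then \(f\) is a quotient of elements of \(\mathcal R\) whose denominator is nonzero at \(\theta=0\).*

*Proof.* We have \(F=P\sum f_k\) as formal power series. Thus \(F\in(P)+\mathfrak m^j\) for every \(j\), where \(\mathfrak m\) is the maximal ideal in the ring of analytic germs, respectively in the localization of \(\mathcal R\) at \(\theta=0\). Both rings are Noetherian and local. Krull's intersection theorem [10, §8] gives \(F\in(P)\). ∎

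We write \(f\in O_k(A)\) if \(f\) is smooth on \(\mathbb T^d\setminus\{0\}\) and \(|\partial^\beta f|\le C_\beta A|\theta|^{k-|\beta|}\) on \([-\pi,\pi]^d\) for all \(\beta\). Let \(\chi\) be a smooth even cutoff that equals one near \(0\). The next lemma collects classical facts.

**Lemma 2.3.** *(a) If \(f\in O_k(A)\) with \(k>-d\), then \(|\check f(x)|\le CA(1+|x|)^{-d-k}\).*

*(b) If a term \(f_k\) as above is not a polynomial, then the kernel of \(\chi f_k\) is \(\Phi(x)+O(|x|^{-j})\) for every \(j\). Here \(\Phi\not\equiv0\) is smooth away from \(0\), homogeneous of degree \(-d-k\), and has mean zero on the unit sphere.*

*Proof.* (a) Use a dyadic partition of unity. By integration by parts, the piece with \(|\theta|\simeq r\) contributes at most \(C_jAr^{d+k}(1+r|x|)^{-j}\). Sum over the dyadic values of \(r\).

(b) Away from the origin, the inverse Fourier transform of \(f_k\) is a smooth function \(\Phi\), homogeneous of degree \(-d-k\) [9, Theorems 7.1.16 and 7.1.18]. The transform of \((1-\chi)f_k\) decays rapidly at infinity. If \(\Phi\equiv0\), the transform of \(f_k\) is supported at the origin, so \(f_k\) is a polynomial.

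For odd \(k\), \(\Phi\) is odd. For even \(k\), \(\pm|x|^k\Phi\) is the kernel of \((\nabla^2)^{k/2}f_k\). This is a smooth multiplier of degree zero, and such kernels have mean zero on the sphere [15, Chapter III, Theorem 6]. ∎

## 3. Monotonicity and locality of the Schur complement

A *graph Laplacian* is a symmetric periodic finite-stencil matrix on the pressure unknowns with nonpositive off-diagonal entries, zero row sums and a connected graph. The two-point Darcy matrix is an example.

**Theorem 3.1.** *Under Assumption 2.1 the following are equivalent.*

*(a) \(\mathsf Q\) is local.*

*(b) The scheme is monotone for at least one flow block.*

*(c) For every flow block \(\mathsf T\) and every graph Laplacian \(\mathsf D\) there is \(\tau_0\) such that the flow block \(\mathsf T+\tau\mathsf D\) gives a monotone scheme for all \(\tau\ge\tau_0\).*

*If \(\mathsf Q\) is not local, then for every flow block some entry \(g\) of \(\mathsf G\) satisfies \(\check g(x)\le-c|x|^{-d-k}\) at all sufficiently distant lattice points of a nonempty open cone, for some \(c>0\) and \(k\ge0\).*

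*Proof.* Suppose that \(\mathsf Q\) is not local. It is analytic away from \(0\), so it is not analytic at \(0\). Neither is \(\mathsf G\), because \(\mathsf G\) is uniformly positive definite and \(\mathsf Q=\mathsf G^{-1}-\mathsf T\). By Lemma 2.2, some entry \(g\) has a first nonpolynomial term \(g_k\). Since \(g-\chi\sum_{j\le k}g_j\in O_{k+1}(1)\), Lemma 2.3 gives
\[
\check g(x)=\Phi(x)+O(|x|^{-d-k-1}).
\]
The function \(\Phi\) is real, nonzero and has mean zero, so it is negative on an open cone. This proves the last assertion and (b)⇒(a). The implication (c)⇒(b) follows by taking \(\mathsf T=I\).

Now assume (a). Let \(x,y,w\) denote pressure unknowns, and let \(r(x,y)\) be the distance in the graph of \(\mathsf D\). Then \(|\mathsf S_{xy}|\le Ce^{-2br(x,y)}\) for some \(b>0\). Put \(\vartheta=2\max_x\mathsf D_{xx}\) and \(\mathsf P=I-\mathsf D/\vartheta\). For \(0<\eta<1\), set
\[
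\mathsf R=(\mathsf D+\eta I)^{-1}=\sum_{j\ge0}\vartheta^j(\vartheta+\eta)^{-j-1}\mathsf P^j .
\]
The matrix \(\mathsf P\) defines a lazy symmetric random walk on a periodic graph, where volume doubling and the Poincaré inequality hold. Delmotte's theorem [5] therefore gives
\[
(\mathsf P^j)_{xy}\ge cj^{-d/2}e^{-Cr(x,y)^2/j}\qquad\text{for } j\ge\max\{1,r(x,y)\}.
\]
Keep only the term \(j=\lceil\eta^{-1/2}(1+r(x,y))\rceil\), and fix \(\eta\) small. This yields \(\mathsf R_{xy}\ge ce^{-br(x,y)}\).

Restricting the paths from \(x\) to \(y\) to those that visit \(w\) gives \(\mathsf R_{xy}\ge\mathsf R_{xw}\mathsf R_{wy}/\mathsf R_{ww}\). Hence \(\mathsf R_{xw}\le Ce^{br(w,y)}\mathsf R_{xy}\), and summation over \(w\) gives \(|(\mathsf R\mathsf S)_{xy}|\le C\mathsf R_{xy}\).

For large \(\tau\), the matrix \(\mathsf E=\mathsf R(\eta I-\mathsf S/\tau)\) is therefore entrywise nonnegative. It is similar to \(\mathsf R^{1/2}(\eta I-\mathsf S/\tau)\mathsf R^{1/2}\), whose spectrum lies in \([0,1-c/(\eta\tau)]\). Since \(\mathsf R(\mathsf S+\tau\mathsf D)=\tau(I-\mathsf E)\), the inverse
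\[
(\mathsf S+\tau\mathsf D)^{-1}=\tau^{-1}\sum_{j\ge0}\mathsf E^j\mathsf R
\]
is entrywise nonnegative. ∎

**Remark 3.2.** The proof of (a)⇒(c) also applies for \(d=1\). There (a) always holds, because a bounded rational function on the circle is analytic. This accounts for the one-dimensional theory.

In every dimension, (a) holds for the staggered scheme (see [8] for staggered grids in consolidation). In that scheme \(\mathsf K=\mu(b^*b)I+(\lambda+\mu)bb^*\) and \(\mathsf L=\alpha b\) with \(b_j=z_j-1\), so \(\mathsf Q=\alpha^2/(\lambda+2\mu)\).

## 4. Nonlocality of conforming and control-volume schemes

### 4.1. Real zeros of discrete Laplacians

The symbol \(|\xi|^2\) of the Laplacian is a sum of squares of polynomials that it does not divide. The next lemma shows that no stable discrete Laplacian shares this property. Recall that a field is *formally real* if a sum of squares vanishes only when every term does.

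**Lemma 4.1.** *Let \(P=P^*\in\mathcal R\) be positive on \(\mathbb T^d\setminus\{0\}\). Suppose \(P=P_2(\theta)+O(|\theta|^3)\) with a positive definite quadratic form \(P_2\). Then \(P=\ell P'\), where \(\ell=\ell^*\) is prime in \(\mathcal R\) and \(P'\ne0\) at \(\theta=0\). The fraction field \(\mathbb F\) of \(\mathcal R/(\ell)\) is formally real.*

*Proof.* In the variable \(\eta\) defined by \(z_j=e^{\eta_j}\), elements of \(\mathcal R\) have real Taylor series. Since \(d\ge2\), the leading term \(-P_2(\eta)\) of \(P\) is not a product of real linear forms. Thus exactly one prime factor \(\ell\), counted with multiplicity, vanishes at \(z=\mathbf 1\). Its leading term is a multiple of \(P_2\).

By uniqueness, \(\ell^*=cz^a\ell\) with \(a\in\mathbb Z^d\), and comparison of leading terms gives \(c=1\). For \(\epsilon\in\{\pm1\}^d\setminus\{\mathbf 1\}\) we have \(\ell^*(\epsilon)=\ell(\epsilon)\ne0\). So \(\epsilon^a=1\), and \(a\in2\mathbb Z^d\). After multiplication by \(z^{a/2}\) we have \(\ell^*=\ell\).

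Now \(\ell\) is real and nonzero on the connected set \(\mathbb T^d\setminus\{0\}\), and we choose it positive there. As a function of \(z\), it then satisfies
\[
\ell(\epsilon)>0\quad(\epsilon\in\{\pm1\}^d,\ \epsilon\ne\mathbf 1),\qquad
\ell(e^\eta)<0\quad(\eta\in\mathbb R^d\setminus\{0\}\text{ small}).
\]

Suppose that \(\ell\) changes sign in no open orthant of \(\mathbb R^d\). Then \(\ell\le0\) on the positive orthant and \(\ell\ge0\) on all the others. For generic \(\eta\), a single monomial \(cz^a\) of \(\ell\) dominates \(\ell(\epsilon e^{t\eta})\) as \(t\to\infty\), for all \(\epsilon\) simultaneously. Hence \(c<0\), and \(\epsilon^a=-1\) for every \(\epsilon\ne\mathbf 1\). This is impossible, because the character \(\epsilon\mapsto\epsilon^a\) equals one on at least \(2^{d-1}\ge2\) elements.

So \(\ell\) changes sign within an orthant. A suitable monomial multiple of \(\ell\) is then an irreducible polynomial that changes sign on \(\mathbb R^d\). By the sign-changing criterion [4, Theorem 4.5.1], such a polynomial divides \(\sum f_j^2\) only if it divides every \(f_j\). ∎

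### 4.2. Conforming finite elements of arbitrary degree

Let \(W_h\) consist of all locally finite combinations of the lattice translates of finitely many real, compactly supported \(H^1\) functions. We assume that the coefficients of such a combination are unique and that \(W_h\) contains the affine functions. Let the pressure space be generated in the same way by compactly supported \(L^2\) functions, of which one, denoted \(\psi\), has nonzero integral.

Let \(\mathsf K\) and \(\mathsf L\) represent the forms
\[
2\mu(\varepsilon(\boldsymbol u),\varepsilon(\boldsymbol v))+\lambda(\operatorname{div}\boldsymbol u,\operatorname{div}\boldsymbol v),
\qquad-\alpha(p,\operatorname{div}\boldsymbol v),\qquad \boldsymbol u,\boldsymbol v\in W_h^d .
\]
No symmetry of the mesh and no inf–sup condition is assumed.

**Theorem 4.2.** *Every such method in dimension \(2\) or \(3\) satisfies Assumption 2.1, and \(\mathsf Q\) is local for at most finitely many values of \(\lambda/\mu\). For all other values, and in particular for all sufficiently large \(\lambda/\mu\), no flow block makes the method monotone.*

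*Proof.* **Step 1: the symbols.** Let \(\mathsf M_{ij}\) represent \((\partial_ju,\partial_iv)\) on \(W_h\). Integration by parts gives \(\mathsf M_{ij}=\mathsf M_{ji}=\mathsf M_{ij}^*\). Set
\[
\mathsf N=\sum_i\mathsf M_{ii},\qquad \mathbf N=I_d\otimes\mathsf N,\qquad \mathbf M=[\mathsf M_{ij}].
\]
Then \(\mathsf K=\mu(\mathbf N+t\mathbf M)\) with \(t=1+\lambda/\mu\), and \(0\preceq\mathbf M\preceq\mathbf N\).

For a real symmetric positive definite \(d\times d\) matrix \(g\), put \(\mathsf N_g=\sum g_{ij}\mathsf M_{ij}\). A coefficient vector \(v\) defines a Bloch function \(v_\theta\), with coefficients \(e^{i\theta\cdot j}v\) in period \(j\). We have
\[
\bar v^\top\mathsf N_g(\theta)v=\int_{\Omega_0}g\nabla v_\theta\cdot\overline{\nabla v_\theta}.
\]
So \(\mathsf N_g(\theta)\succ0\) for \(\theta\ne0\), and the kernel of \(\mathsf N_g(0)\) is spanned by the coefficient vector \(e\) of the function \(1\).

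The \(k\)th lattice coordinate function has coefficients \(j_ke+f_k\) in period \(j\), for some vector \(f_k\). The vector \(w=e+i\sum_k\theta_kf_k\) therefore satisfies \(w_\theta=e^{i\xi\cdot x}+O(|\xi|^2)\) in \(H^1(\Omega_0)\). Integrating by parts against the plane wave, we obtain
\[
\mathsf N_gw=O(|\xi|^2),\qquad \bar w^\top\mathsf N_gw=\xi^\top g\xi+O(|\xi|^3). \tag{4.1}
\]
In a basis formed by \(w\) and a fixed complement of \(e\), this gives
\[
\det\mathsf N_g=c(g)\,\xi^\top g\xi+O(|\xi|^3), \tag{4.2}
\]
where \(c(g)>0\) is polynomial in \(g\).

Thus \(P:=\det\mathsf N\) satisfies the hypotheses of Lemma 4.1. Let \(\ell\) and \(\mathbb F\) be as in that lemma. For each \(t>-1\) we have \(\det(\mathbf N+t\mathbf M)\simeq P^d\simeq|\theta|^{2d}\). Also, \(\mathsf L^*\mathbf N^{-1}\mathsf L\) is bounded by \(\alpha^2\) times the pressure mass matrix. This proves Assumption 2.1.

Define the symmetric \(d\times d\) matrix \(m\) over \(\mathcal R\) by
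\[
m_{ij}=\operatorname{tr}(\mathsf M_{ij}\operatorname{adj}\mathsf N).
\]
Its trace is a multiple of \(P\). Differentiating (4.2) with respect to \(g\) at \(g=I\) shows that the quadratic term of \(m_{12}\) is \(c(I)\xi_1\xi_2+c'|\xi|^2\). This is not a multiple of \(|\xi|^2\), so \(\ell\) does not divide \(m_{12}\). Hence
\[
\operatorname{tr}m=0\quad\text{and}\quad m\ne0\qquad\text{over }\mathbb F. \tag{4.3}
\]

**Step 2: regularity of the moments.** Suppose that \(\mathsf Q\) is local for infinitely many \(t\). Let \(b=(b_1,\dots,b_d)\) be the column of \(\mathsf L\) belonging to \(\psi\), and put
\[
F(\theta,t)=b^*(\mathbf N+t\mathbf M)^{-1}b .
\]
By Step 1, \(F\) is jointly analytic in \((\rho,\omega,t)\) near \(\rho=0\) for \(t>-1\). Its homogeneous terms \(F_j(\theta,t)\) are rational in \(t\).

The term \(F_j(\cdot,t)\) is a polynomial exactly when all its \(\theta\)-derivatives of order \(j+1\) vanish. This holds for infinitely many \(t\), hence for all \(t>-1\). Differentiate \(k\) times at \(t=0\) and apply Lemma 2.2. It follows that none of the rational functions
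\[
\nu_k:=b^*u_k,\qquad u_k:=(\mathbf N^{-1}\mathbf M)^k\mathbf N^{-1}b,\qquad k\ge0,
\]
has \(\ell\) in its reduced denominator.

**Step 3: a bound on the poles.** Let \(u_0,\dots,u_{r-1}\) be a basis, over \(\mathbb R(z)\), of the span of all the \(u_k\). We have \(u_j^*\mathbf Nu_k=\nu_{j+k}\). The matrix \(H=[\nu_{j+k}]_{j,k<r}\) is positive definite at generic points of \(\mathbb T^d\), so it is invertible over \(\mathbb R(z)\).

The coordinates of \(u_k\) in this basis are \(H^{-1}(\nu_k,\dots,\nu_{k+r-1})^\top\). By Step 2, the power of \(\ell\) in the denominator of \(u_k\) is therefore bounded independently of \(k\).

With \(\mathbf J=I_d\otimes\operatorname{adj}\mathsf N\) we have \(P^{k+1}u_k=(\mathbf J\mathbf M)^k\mathbf Jb\) and \(P\nu_0=b^*\mathbf Jb\). Hence, for large \(k\),
\[
(\mathbf J\mathbf M)^k\mathbf Jb=0,\qquad b^*\mathbf J(\mathbf M\mathbf J)^k=0,\qquad b^*\mathbf Jb=0\qquad\text{over }\mathbb F. \tag{4.4}
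\]
The second identity follows from the first because \(\ell^*=\ell\).

**Step 4: the contradiction.** Over \(\mathbb F\) the matrix \(\mathsf N\) is singular. Its adjugate is nonzero over \(\mathbb F\), since it is nonzero at \(\theta=0\). Thus \(\operatorname{adj}\mathsf N=\varphi\tilde\varphi^\top\) with nonzero vectors \(\varphi,\tilde\varphi\) over \(\mathbb F\), and \(m_{ij}=\tilde\varphi^\top\mathsf M_{ij}\varphi\). Put \(\beta_i=\tilde\varphi^\top b_i\) and \(\tilde\beta_i=b_i^*\varphi\). Then (4.4) becomes
\[
m^k\beta=0,\qquad m^k\tilde\beta=0,\qquad\tilde\beta^\top\beta=0 .
\]

Since \(m\) is symmetric and \(\mathbb F\) is formally real, \(m^2v=0\) implies \(mv=0\). So \(\beta\) and \(\tilde\beta\) lie in \(\ker m\). If \(m\) had rank one, then \(m^2=(\operatorname{tr}m)m=0\) and hence \(m=0\). By (4.3), \(m\) therefore has rank at least two.

As \(d\le3\), the vectors \(\beta\) and \(\tilde\beta\) are linearly dependent. They are also orthogonal, so one of them vanishes by formal reality. In either case \(\ell\) divides \(\mathbf Jb\). Hence \(u_0=\mathbf Jb/P\) is bounded near \(\theta=0\).

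By (4.1), it follows that \(\bar w^\top b_j=\bar w^\top\mathsf N(u_0)_j=O(|\xi|^2)\). On the other hand, the definition of \(b\) gives
\[
\bar w^\top b_j=-\alpha\int\psi\,\overline{\partial_jw_\theta}=i\alpha\xi_j\int\psi+O(|\xi|^2).
\]
This contradicts \(\int\psi\ne0\). The last assertion follows from Theorem 3.1. ∎

### 4.3. Exceptional Poisson ratios

The exceptional set cannot be removed from Theorem 4.2. On the unit Cartesian grid, with \(|\theta_j|\le\pi\), write
\[
\mathrm s_j=\sin(\theta_j/2),\qquad \mathrm c_j=\cos(\theta_j/2),\qquad X=\mathrm s_1^2,\qquad Y=\mathrm s_2^2 .
\]

**Proposition 4.3.** *Let \(d=2\) and prescribe \(\lambda/\mu\ge0\). There is a space \(W_h\) as in Section 4.2, with one unknown per cell and a thirteen-point stencil, for which \(\mathsf Q\) is local with piecewise constant pressures.*

*Proof.* Let \(\phi_0\) be the bilinear hat function, and let \(\delta_1,\delta_2\) be the lattice differences. Choose \(\chi_1,\chi_2,\chi_3\in C_c^\infty((0,1)^2)\) with disjoint supports and zero means. Generate \(W_h\) by
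\[
\phi=\phi_0+\delta_1^2\chi_1+\delta_1\delta_2\chi_2+\delta_2^2\chi_3 .
\]
The coefficients are the nodal values, and affine functions are reproduced. By scaling and dilating a radial function, each \(D_j=\int\nabla\chi_j\nabla\chi_j^\top\) can be made any positive diagonal matrix.

The functions \(\chi_j\) couple neither to bilinear functions nor to the pressures. So \(\mathsf L\) equals \(\alpha b\) up to a phase, with \(b=2(\mathrm s_1\mathrm c_2,\mathrm s_2\mathrm c_1)^\top\), and
\[
\mathbf M=bb^\top+E,\qquad E=\tfrac43XY\,I+X^2D_1+XYD_2+Y^2D_3 .
\]
With \(t=1+\lambda/\mu\), we require
\[
(\operatorname{tr}E)I+tE=8XY\,I+4(X+Y)\operatorname{diag}(X,Y)+4C(X+Y)^2I .
\]
The solution \(E\) is \(4C(2+t)^{-1}(X+Y)^2I\) plus a diagonal quadratic form in \((X,Y)\) that does not depend on \(C\). For large \(C\) it corresponds to positive matrices \(D_j\).

Since \(|b|^2=4(X+Y)-8XY\), we obtain
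\[
\mathsf K/\mu=4(X+Y)\operatorname{diag}(A_1,A_2)+t\,bb^\top,
\]
where \(A_1=1+X+C(X+Y)\) and \(A_2=1+Y+C(X+Y)\). Hence \(\mathsf Q=\alpha^2\zeta/(\mu(1+t\zeta))\), with
\[
\zeta=\frac{X(1-Y)A_2+Y(1-X)A_1}{(X+Y)A_1A_2}=\frac{1-XY+C(X+Y-2XY)}{A_1A_2}.
\]
This function is nonnegative and analytic on \(\mathbb T^2\). ∎

### 4.4. Nine-point schemes

**Theorem 4.4.** *Let \(d=2\), \(\mu>0\), \(\lambda\ge0\), and let Assumption 2.1 hold. Suppose that \(\mathsf K(\theta)\) is a real symmetric \(2\times2\) matrix with exponents in \(\{-1,0,1\}^2\), and that*
\[
\mathsf K=\mu|\xi|^2I+(\lambda+\mu)\xi\xi^\top+O(|\xi|^3).
\]
*Suppose also that, for some pressure vector \(\pi(\theta)\) analytic near \(0\), the vector \(b=\mathsf L\pi\) is real and \(b=\xi+O(|\xi|^2)\). Then \(\mathsf Q\) is not local.*

The reality conditions hold for consistent schemes that are invariant under point reflection about a displacement node; one takes for \(\pi\) a multiple of the sampled plane wave. Examples are bilinear displacements with full or selectively reduced integration, and the multipoint stress–multipoint flux method [2] on squares.

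*Proof.* Suppose that \(\zeta=b^\top\mathsf K^{-1}b\) is analytic at \(0\). Then \(\zeta(0)=1/(\lambda+2\mu)\). The analytic matrix \(Z=\mathsf K-bb^\top/\zeta\) annihilates \(\mathsf K^{-1}b\), so \(Z_{11}Z_{22}=Z_{12}^2\).

The leading terms of \(Z_{11}\) and \(Z_{22}\) are \(\mu\xi_2^2\) and \(\mu\xi_1^2\), so these germs are coprime. Unique factorization of analytic germs gives \(Z=vv^\top\) with \(v\) analytic. Therefore \(\det\mathsf K=\det(b,v)^2/\zeta\) is the square of a germ.

Write \(\det\mathsf K=f^2g\) in \(\mathcal R\), with \(g\) square-free. The germ of \(g\) is a square. The complex curve \(g=0\) has only finitely many singular points, so \(g\ne0\) at \(\theta=0\). Consequently, \(f\) has a zero of order exactly two on each \(\theta\)-axis. Its exponents in each variable thus span an interval of length at least two.

The exponents of \(\det\mathsf K\) span intervals of length at most four, so \(g\) is a monomial. It is positive at the three points of \(\{\pm1\}^2\setminus\{\mathbf 1\}\), so it is a square in \(\mathcal R\). After absorbing it into \(f\), we have
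\[
\mathsf K_{11}\mathsf K_{22}=f^2+\mathsf K_{12}^2 .
\]
Lemma 4.1 with \(P=\mathsf K_{11}\) shows that \(\ell\) divides \(\mathsf K_{12}\). This is impossible, since the quadratic term of \(\ell\) is definite and that of \(\mathsf K_{12}\) is \((\lambda+\mu)\xi_1\xi_2\). ∎

### 4.5. The stabilized control-volume scheme

In the scheme of [17] on the unit Cartesian grid, each cell \(M\) is cut into \(2^d\) equal subcells. The stress \(\underline\sigma\) is constant on subcells and has continuous traction across cell faces. The displacement, the rotation \(\gamma\) and the pressure are constant on cells. Let
\[
\mathcal A\underline\sigma=\frac1{2\mu}\Bigl(\underline\sigma-\frac{\lambda\operatorname{tr}\underline\sigma}{2\mu+d\lambda}I\Bigr),
\qquad \mathsf D=4\sum_j\mathrm s_j^2,
\]
and let \(\operatorname{as}\underline\sigma\) collect the differences \(\sigma_{ij}-\sigma_{ji}\), \(i>j\). For all discrete stresses \(\underline\psi\) and all cells \(M\), the equations are
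\[
\begin{gathered}
(\mathcal A(\underline\sigma+\alpha pI),\underline\psi)+\sum_M\boldsymbol u_M\cdot\int_{\partial M}\underline\psi\boldsymbol n+(\gamma,\operatorname{as}\underline\psi)=0,\\
\int_{\partial M}\underline\sigma\boldsymbol n=0,\qquad\int_M\operatorname{as}\underline\sigma=(\mathsf J\gamma)_M,\\
c_0p_M+\alpha\int_M\operatorname{tr}\mathcal A(\underline\sigma+\alpha pI)+\tau(\mathsf Dp)_M=q_M .
\end{gathered}
\]
Here \(\mathsf J=\delta_\gamma\mu\sqrt{d-1}\,\mathsf D\), with \(\delta_\gamma>0\), is the rotation-jump stabilization. Eliminating the stress around each vertex gives (2.1) with \(\mathbf m=(\boldsymbol u,\gamma)\) and \(\mathsf S=a(\theta)+\tau\mathsf D\).

**Theorem 4.5.** *Let \(d\in\{2,3\}\), \(\mu,\alpha,\delta_\gamma>0\), \(\lambda,c_0\ge0\), and \(r=\lambda/(\lambda+2\mu)\). The scheme satisfies Assumption 2.1. The symbol \(a\) is positive, continuous and even in each variable, and \(a(0)=a_0\). Moreover, with \(\theta_3=0\) if \(d=3\),*
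\[
a(\theta)=a_0+\frac{\alpha^2(1-r)(2-r)}{4(\lambda+2\mu)}\,\frac{\theta_1^2\theta_2^2}{|\theta|^2}+O(|\theta|^4). \tag{4.5}
\]
*Thus \(\mathsf Q\) is not local, and no flow block makes the scheme monotone.*

*Proof.* Let \(\Gamma\) be the skew matrix associated with \(\gamma\). For fixed parameters, the quadratic form of \(\mathsf K(\theta)\) is equivalent to
\[
\sum_{j,k}|2i\,\mathrm s_ku_j-\mathrm c_k\Gamma_{jk}|^2+\mathsf D|\Gamma|^2 .
\]
The last term allows us to replace \(\mathrm c_k\) by one. Taking symmetric and skew parts then shows that the form is equivalent to \(\mathsf D|\boldsymbol u|^2+|\gamma|^2\). This gives the conditions on \(\mathsf K\).

For \(\theta\ne0\), the first three equations are the optimality conditions for
\[
(a-c_0)|p|^2=\min\Bigl\{\|\underline\sigma+\alpha pI\|_{\mathcal A}^2+\mathsf J^{-1}\Bigl|\int_M\operatorname{as}\underline\sigma\Bigr|^2:\ \int_{\partial M}\underline\sigma\boldsymbol n=0\Bigr\}. \tag{4.6}
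\]
The minimum is over Bloch stresses, and the norm is taken over one period. So \(a\), and hence \(\mathsf Q\), is bounded. The minimum is positive for \(p\ne0\), because \(pI\) has discontinuous traction when \(\theta\ne0\). Evenness follows from the symmetries of the grid.

Let \(\theta\to0\) along a ray, and scale \(\boldsymbol u\) by \(|\theta|^{-1}\). The data in the first equation then tend to a constant strain, and \(\mathsf J\to0\). Constant stresses belong to the discrete space, so the scaled blocks converge to the symbols of the differential problem. Hence \(a\to a_0\).

Now let \(d=2\) and \(E'=4\mu(\lambda+\mu)/(\lambda+2\mu)\). Pointwise,
\[
E'\mathcal A\underline\sigma:\underline\sigma=\sigma_{11}^2+\sigma_{22}^2-2r\sigma_{11}\sigma_{22}+(1+r)(\sigma_{12}^2+\sigma_{21}^2).
\]
Let \(t_{jk}\) be the Fourier amplitude of the mean of \(\sigma_{jk}\) over the edges normal to direction \(k\). Equilibrium reads \(\mathrm s_1t_{j1}+\mathrm s_2t_{j2}=0\). The cell means of the trace and the asymmetry are \(\mathrm c_1t_{11}+\mathrm c_2t_{22}\) and \(\mathrm c_1t_{21}-\mathrm c_2t_{12}\).

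At a vertex, write the two values of \(\sigma_{jj}\) as \(v_j\pm v_j'\). Then \(t_{11}=\mathrm c_2v_1-i\mathrm s_2v_1'\) and \(t_{22}=\mathrm c_1v_2-i\mathrm s_1v_2'\). The diagonal stresses contribute
\[
|v_1|^2+|v_2|^2-2r\operatorname{Re}(v_1\bar v_2)+|v_1'|^2+|v_2'|^2
\]
to \(E'\|\underline\sigma\|_{\mathcal A}^2\). The minimum of \(E'\|\underline\sigma\|_{\mathcal A}^2\) at fixed edge means is therefore
\[
\mathcal C(t)=\frac{(1-r^2X)|t_{11}|^2+(1-r^2Y)|t_{22}|^2-2r\mathrm c_1\mathrm c_2\operatorname{Re}(t_{11}\bar t_{22})}{1-r^2XY}+(1+r)(|t_{12}|^2+|t_{21}|^2).
\]
Thus (4.6) becomes
\[
a=c_0+\frac{\alpha^2}{\lambda+\mu}-\frac{\alpha^2E'\,W}{4(\lambda+\mu)^2},\qquad
W=\max_t\frac{|\mathrm c_1t_{11}+\mathrm c_2t_{22}|^2}{\mathcal C(t)+E'\mathsf J^{-1}|\mathrm c_1t_{21}-\mathrm c_2t_{12}|^2}, \tag{4.7}
\]
where \(t\) ranges over the nonzero equilibrated amplitudes.

With \(\omega=\mathrm s/|\mathrm s|\), these amplitudes are
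\[
(t_{11},t_{22},t_{12},t_{21})=(\omega_2y_1,\ \omega_1y_2,\ -\omega_1y_1,\ -\omega_2y_2),\qquad y\in\mathbb C^2 .
\]
The trace is \(e\cdot y\) with \(e=(\mathrm c_1\omega_2,\mathrm c_2\omega_1)\). The asymmetry is \(e^\perp\cdot y\) with \(e^\perp=(\mathrm c_2\omega_1,-\mathrm c_1\omega_2)\). The matrix of \(\mathcal C\) is \(I+re^\perp(e^\perp)^\top+O(|\theta|^2)\).

In the orthogonal basis \(e,e^\perp\), the denominator in (4.7) thus has diagonal entries bounded below and off-diagonal entries \(O(|\theta|^2)\). Taking \(y\) parallel to \(e\) therefore gives \(W\) up to \(O(|\theta|^4)\). This choice is proportional to
\[
t=(\mathrm c_1Y,\ \mathrm c_2X,\ -\mathrm c_1\mathrm s_1\mathrm s_2,\ -\mathrm c_2\mathrm s_1\mathrm s_2).
\]
Its asymmetry is zero, its trace is \(X+Y-2XY\), and
\[
\mathcal C(t)=(X+Y)^2-(2-r+r^2)XY(X+Y)+O(|\theta|^8).
\]
Hence
\[
W=1-(1+r)(2-r)\frac{XY}{X+Y}+O(|\theta|^4).
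\]
Since \(\mu/(\lambda+\mu)=(1-r)/(1+r)\), this proves (4.5) in 2D.

For \(d=3\) and \(\theta_3=0\), the minimizer in (4.6) is symmetric under \(x_3\mapsto-x_3\). Its in-plane components are therefore independent of \(x_3\). Its transverse shear components have zero face means, so they vanish at the minimum. The component \(\sigma_{33}\) is free on each column of subcells, and minimizing over it gives the two-dimensional compliance with the same Lamé parameters. So (4.5) holds again.

As \(r<1\), the second term of (4.5) is not a polynomial. Theorem 3.1 completes the proof. ∎

**Example 4.6 (Localized source).** In 2D, the inverse transform of \(\theta_1^2\theta_2^2/|\theta|^2\) is \(-3\cos(4\phi)/(\pi|x|^4)\), where \(\phi\) is the polar angle of \(x\). For every fixed time step, the pressure due to a unit source is therefore
\[
\check{\mathsf G}(x)=\frac{3\alpha^2(1-r)(2-r)}{4\pi(\lambda+2\mu)a_0^2}\,\frac{\cos4\phi}{|x|^4}+O(|x|^{-5}).
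\]
The far field is negative in the four diagonal sectors. It is positive along the source row, which is the cut plotted in [17].

The undershoot need not be small. Formula (4.7) gives \(W(\pi,0)=1\) and \(W(\pi,\pi)=0\). Hence the cells with \(x_1\) and \(x_2\) both odd carry the fraction
\[
\frac14\Bigl(1-\frac{2a_0}{a_0+4\tau}+\frac{a_0}{c_0+\alpha^2/(\lambda+\mu)+8\tau}\Bigr)
\]
of the total \(\sum_x\check{\mathsf G}(x)\). With the material data, time step and mesh size of [17, Example 4.3], this fraction is about \(-0.061\). This value refers to the unbounded grid.

## 5. Bounded domains and the critical time step

### 5.1. Refined meshes

**Proposition 5.1.** *Consider a sequence of problems on bounded domains with a unit source at one pressure unknown. Suppose that, in mesh units, they coincide with a fixed periodic scheme on balls \(B_h\) about the source whose radii tend to infinity. Let this scheme satisfy Assumption 2.1 and have a finite-stencil flow block. If \(\mathbf p_h\) and the lattice difference \(\delta_1\mathbf m_h\) are bounded in \(\ell^2(B_h)\), then \(\mathbf p_h\to\mathsf G\mathbf q\) pointwise.*

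*Proof.* Every subsequence has a further subsequence along which \((\delta_1\mathbf m_h,\mathbf p_h)\) converges pointwise to some \((\mathbf w,\mathbf p)\in\ell^2\). Applying \(\delta_1\) to (2.1) and passing to the limit gives
\[
\mathsf K\mathbf w+\mathsf L\delta_1\mathbf p=0,\qquad-\mathsf L^*\mathbf w+\mathsf T\delta_1\mathbf p=\delta_1\mathbf q .
\]
Hence \((z_1-1)(\mathsf S\hat{\mathbf p}-\hat{\mathbf q})=0\) almost everywhere. ∎

For clamped problems with \(c_0>0\) and positive semidefinite stabilization, the two bounds follow from the energy estimate and Korn's inequality, which is scale invariant. For the control-volume scheme one uses [17, Lemma 2.2] in place of Korn's inequality.

Uniform refinements of a simplicial mesh are periodic inside each coarse simplex. So, for Lagrange elements on these meshes and nonexceptional \(\lambda/\mu\), no fixed value of \(\kappa\Delta t/h^2\) prevents negative pressures as \(h\to0\). The same holds for the clamped control-volume scheme on uniform Cartesian grids.

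### 5.2. The Barry–Mercer problem

Divide the unit cube into \(n^d\) cells, so that \(h=1/n\). In mesh units the cell centers are \(\{\frac12,\dots,n-\frac12\}^d\). We impose the Barry–Mercer conditions by reflection. A symbol \(f\) that is even in each variable and has a summable kernel then acts through the matrix
\[
f_\square(x,y)=\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\sum_{j\in\mathbb Z^d}\check f(x-\epsilon y+2nj). \tag{5.1}
\]

**Theorem 5.2.** *Let \(d\in\{2,3\}\), and let a Cartesian scheme with one pressure per cell satisfy Assumption 2.1. Suppose that \(\mathsf S=a+\tau\mathsf D\), with \(\mathsf D=4\sum_j\mathrm s_j^2\) and \(a=\mathsf T+\mathsf Q\) for a fixed flow block \(\mathsf T\). Let \(a\) be continuous, even in each variable and not local. Put \(g=1/\mathsf S\). There are \(c,C,n_0>0\), depending only on \(a\), such that for \(n\ge n_0\):*

*(a) \(g_\square\) has a negative entry if \(0\le\tau\le c\,(n/\log n)^2\);*

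*(b) all entries of \(g_\square\) are positive if \(\tau\ge C\,(n/\log n)^2\).*

By Theorem 4.5, this applies to the scheme of [17]. Since \(\tau=\kappa\Delta t\,n^2\), its critical time step satisfies
\[
\kappa\Delta t\asymp\frac1{\log^2(1/h)} .
\]

*Proof.* Write \(a_0=a(0)\). By continuity and evenness, \(a-a_0\in O_2(1)\). Uniformly in \(\tau\ge0\),
\[
|\partial^\beta g|\le C_\beta(1+\tau|\theta|^2)^{-1}|\theta|^{-|\beta|}. \tag{5.2}
\]
The same bound holds if \(a\) is replaced by a positive trigonometric polynomial. All constants below are independent of \(\tau\) and \(n\).

**Part (a).** Let \(a_k\) be the first nonpolynomial term of \(a\). Choose a real trigonometric polynomial \(\tilde a\) whose Taylor polynomial of degree \(k\) is \(\sum_{j<k}a_j\). Adding a large multiple of \(\mathsf D^k\) makes it positive. Put \(\tilde g=1/(\tilde a+\tau\mathsf D)\) and \(\varrho=\sqrt{1+\tau}\).

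By (5.2), both \(g-1/a_0\) and \(\tilde g-1/a_0\) belong to \(O_1(\varrho)\). Therefore
\[
g-\tilde g=-(a-\tilde a)g\tilde g\in-a_0^{-2}\chi a_k+O_{k+1}(\varrho).
\]
We have \(\operatorname{Re}\mathsf D(\theta+i\eta)\ge-C|\eta|^2\) for \(|\eta|\le1\). So \(\tilde g\) is analytic and uniformly bounded for \(|\operatorname{Im}\theta|\le c/\varrho\). A contour shift and Lemma 2.3 give
\[
\check g(x)=\Phi(x)+O(\varrho|x|^{-d-k-1})+O(e^{-c|x|/\varrho}).
\]
Here \(\Phi\) is homogeneous of degree \(-d-k\), independent of \(\tau\), and negative at some unit vector \(\omega\).

Let \(y\) be a central cell. Let \(x-y\) be a lattice point nearest to \(\delta n\omega\), where \(0<\delta<1/4\). All other arguments in (5.1) have length at least \(n/2\). For \(\varrho\le n\) and large \(n\),
\[
n^{d+k}g_\square(x,y)\le-c\delta^{-d-k}+C+C_\delta\,\varrho/n+Cn^{d+k}e^{-c\delta n/\varrho}.
\]
Fix \(\delta\) so that the first two terms add up to at most \(-1\). The remaining terms tend to zero if \(\varrho\le c'n/\log n\) with \(c'\) small. This proves (a).

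**Part (b): reduction to a corner source.** Let \(f\) be an even \(2n\)-periodic sequence, and let \(x,y\) be cell centers in one dimension. Then
\[
f(x-y)-f(x+y)=\sum_w\bigl(f(w-\tfrac12)-f(w+\tfrac12)\bigr),
\]
where \(w\) runs over the cell centers between \(|x-y|\) and \(\min\{x+y,2n-x-y\}\). Apply this identity in each variable. Every entry of \(g_\square\) is then a nonempty sum of entries \(g_\square(w,o)\), where \(o=(\frac12,\dots,\frac12)\). It suffices to prove \(g_\square(x,o)>0\) for all \(x\).

Assume \(\tau\ge1\). Set \(g^0=1/(a_0+\tau\mathsf D)\), \(e=g-g^0\) and \(r_i=\min\{x_i,n-x_i\}\).

**The nonlocal part.** By (5.2), \(e=-(a-a_0)gg^0\in O_{-1}(\tau^{-3/2})\). The function \(E=e_\square(\cdot,o)\) is the periodization of a difference of order \(d\) of \(\check e\). By Lemma 2.3(a), its differences of order \(j\le d\) at a point \(w\) are bounded by
\[
C\tau^{-3/2}\bigl(1+\operatorname{dist}(w,2n\mathbb Z^d)\bigr)^{1-2d-j}.
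\]
The sum over the periods converges because \(2d-1>d\).

The function \(E\) is odd about every face of the cube. Let \(\mathcal I=\{i:r_i\le|x|/8\}\), and reflect \(x\) in the nearest face for each \(i\in\mathcal I\). This expresses \(\pm2^{|\mathcal I|}E(x)\) as a sum of \(\prod_{i\in\mathcal I}2r_i\) mixed differences of order \(|\mathcal I|\). All of them are taken within distance \(|x|/2\) of \(x\). Since \(r_i>|x|/8\) for \(i\notin\mathcal I\), we obtain
\[
|E(x)|\le C\tau^{-3/2}|x|^{1-3d}\prod_{i=1}^dr_i. \tag{5.3}
\]

**The local part.** For an interval \(J\) with integer endpoints, let \(k_t^J\) be the one-dimensional discrete heat kernel with odd reflection at both ends. It is nonnegative, and \(k^J_t\le k_t^{(0,n)}\) for \(J\subset(0,n)\). Separation of variables gives
\[
g^0_\square(x,o)=\tau^{-1}\int_0^\infty e^{-a_0t/\tau}\prod_{i=1}^d k_t^{(0,n)}(x_i,\tfrac12)\,dt .
\]

If \(J\) has length \(l\ge2\), its eigenvalues \(\lambda_j=4\sin^2(\pi j/2l)\) satisfy \(l^2(\lambda_j-\lambda_1)\ge j^2-1\). Also \(|\sin j\vartheta|\le j\sin\vartheta\) on \([0,\pi]\). The first sine mode therefore dominates, and
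\[
k_t^J(v,w)\ge c\,l^{-3}\operatorname{dist}(v,\partial J)\operatorname{dist}(w,\partial J),\qquad l^2\le t\le2l^2. \tag{5.4}
\]

Put \(\nu=9+\lceil n/\sqrt\tau\rceil\), and let \(l\) be the smallest even integer with \(l\ge2|x|/(\nu-1)\). Then \(l\le n\) for \(n\ge4\). For each \(i\) there are intervals \(J_1,\dots,J_\nu\subset(0,n)\) of length \(l\) such that

- \(J_1=(0,l)\);
- consecutive intervals are shifted by at most \(l/2\);
- \(x_i\in J_\nu\) and \(\operatorname{dist}(x_i,\partial J_\nu)\ge\min\{r_i,l/4\}\).

Apply (5.4) on each interval and sum over the overlaps, using the semigroup property. This yields
\[
k_t^{(0,n)}(x_i,\tfrac12)\ge c^\nu l^{-3}\min\{r_i,l\},\qquad\nu l^2\le t\le2\nu l^2 .
\]
We have \(\nu l^2/\tau\le C\nu\), \(l\le C|x|\) and \(\min\{r_i,l\}\ge r_i/\nu\). Integration over this range of \(t\) gives
\[
g^0_\square(x,o)\ge c\,\tau^{-1}e^{-C_1n/\sqrt\tau}\,|x|^{2-3d}\prod_{i=1}^dr_i. \tag{5.5}
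\]

If \(\sqrt\tau\ge2C_1n/\log n\), then \(e^{-C_1n/\sqrt\tau}\ge n^{-1/2}\), whereas \(\tau^{-1/2}\le C(\log n)/n\). For large \(n\), the bound (5.5) therefore exceeds (5.3) at every \(x\). This proves (b). ∎

**Remark 5.3.** An added pressure diffusion of the kind used in [1, 14], discretized with two-point fluxes, acts on the first step as an increase of \(\tau\). To make the schemes of Theorem 5.2 monotone for all time steps, its coefficient must be at least of order \(1/\log^2(1/h)\). No positive power of \(h\) suffices.

## 6. Conclusions

For symmetric stable Biot schemes with constant coefficients on periodic meshes, monotonicity can be attained through the flow equation exactly when the mechanics-induced pressure correction is local. This is automatic in one dimension. In two and three dimensions it fails for all conforming componentwise finite elements, up to finitely many Poisson ratios. It fails without exception for planar point-symmetric nine-point schemes and for the stabilized control-volume scheme on uniform Cartesian grids. For the last scheme, the Barry–Mercer problem has a critical time step of order \(1/\log^2(1/h)\).

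These results concern exact positivity; a stabilization may still make the undershoots small. We have not computed the exceptional ratios of particular high-order elements, and mixed or nonconforming methods are covered only by Theorem 3.1 and the cases in Sections 4.4 and 4.5. Within the families treated here, positivity for all Poisson ratios requires a different discretization of the mechanics, such as a staggered one.
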